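\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Stable von Neumann Inequality on the Numerical Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\psi(A)$ and $\psi_{cb}(A)$ be the best constants with which the numerical range $W(A)$ is
a spectral set and a complete spectral set for the matrix $A$. Crouzeix and Greenbaum showed that they
coincide for weighted shift matrices. We prove that, for every matrix and $0<\eps\le\frac12$,
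the bound $\psi(A)\le1+\eps$ implies $\psi_{cb}(A)\le1+C/\log(1/\eps)$, where $C$ depends neither on
the dimension nor on the shape of $W(A)$. If $W(A)$ is bounded by a $C^3$ Jordan curve, the conclusion improves to
$1+C'\eps^{1/2}$, and the single hypothesis $\|\varphi(A)\|\le1+\eps$ on one Riemann map
$\varphi$ already gives $1+C'\eps^{1/4}$; here $C'$ depends only on $W(A)$ and $\varphi$.
Weighted shifts with matrix weights show that the exponents $1/2$ and $1/4$ are optimal.
\end{abstract}

\section{Introduction}
For a square matrix $A$ and a bounded convex set $\Omega\subset\C$, we put
\begin{align*}
\psi_\Omega(A)&=\sup\{\|p(A)\|\,;\ p\hbox{ a scalar polynomial, }|p|\le1\hbox{ on }\Omega\},\\
\psi_{cb,\Omega}(A)&=\sup\{\|F(A)\|\,;\ F\hbox{ a matrix polynomial of any size, }\|F\|\le1\hbox{ on }\Omega\}.
\end{align*}
We omit $\Omega$ when it is the numerical range $W(A)$.
Building on work of Choi \cite{choi}, Crouzeix and Greenbaum \cite{cg} proved that a cyclic weighted shift $M$ satisfies
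\[
\psi_{cb}(M)=\psi(M)=\max_{k\ge0}\|\varphi(M)^k\|\le2,
\]
where $\varphi$ maps the interior of $W(M)$ conformally onto the unit disk $\D$ and $\varphi(0)=0$.

The bound $2$ has since been obtained for all matrices. The scalar case is due to Lorist and Schwenninger and,
independently, to Jin (see \cite{ls}), and the complete case is in \cite{oai}. For refinements
depending on the domain, or on the value $F(0)$ in the disk, see \cite{pt,hdv}. Our subject is the other half of the displayed
statement: what do scalar functions tell us about the complete bound of an arbitrary matrix?

The complete von Neumann inequality says that $\psi_\D(T)=1$ implies $\psi_{cb,\D}(T)=1$. This implication is
unstable. For each $\eps>0$, Pisier \cite{pis} constructed $n\times n$ matrices with $\psi_\D(T)\le1+\eps$ and
$\psi_{cb,\D}(T)\ge c\,\eps\sqrt{\log n}$, so some dependence on $n$ is unavoidable in Bourgain's estimate
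$\psi_{cb,\D}(T)\le C\psi_\D(T)^4\log(n{+}1)$ \cite{bou}.
We show that on the numerical range the implication is stable. For every matrix $A$ and $0<\eps\le\frac12$,
\begin{align}\label{main}
\psi(A)\le1+\eps\quad\Longrightarrow\quad\psi_{cb}(A)\le1+\frac{C}{\log(1/\eps)},
\end{align}
with an absolute constant $C$. If $W(A)$ is bounded by a $C^3$ Jordan curve and $\varphi$ is a Riemann map of its interior, then
\begin{align}
\psi(A)\le1+\eps&\quad\Longrightarrow\quad\psi_{cb}(A)\le1+C'\eps^{1/2},\label{half}\\
\|\varphi(A)\|\le1+\eps&\quad\Longrightarrow\quad\psi_{cb}(A)\le1+C'\eps^{1/4},\label{quarter}
\end{align}
where $C'$ depends only on $W(A)$ and $\varphi$. Both exponents are optimal, already when $W(A)$ is a disk.
Even in that case, where the bound $2$ goes back to Okubo and Ando \cite{oa}, we know of no earlier
dimension-free estimate of $\psi_{cb}(A)$ that tends to $1$ with $\psi(A)$.

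Two published results are used throughout. The first is the bound
$\psi_{cb}(A)\le1+\sqrt2<3$ of Crouzeix and Palencia \cite{cp}. The second is Paulsen's formula \cite{paul}
\begin{align}\label{paulsen}
\psi_{cb,\D}(T)=\min\{\|S\|\,\|S^{-1}\|\,;\ \|S^{-1}TS\|\le1\}.
\end{align}
By this formula, our conclusions say that $\varphi(A)$ becomes a contraction after a nearly unitary change of basis.
The letter $C$ denotes absolute constants, $\|\cdot\|_1$ and $\|\cdot\|_2$ applied to operators are the trace and Hilbert--Schmidt norms, and $|B|$ is the normalized
length of a subset $B$ of the unit circle $\T$.\medskip

Section~2 contains the main tool, a decomposition of positive operators that almost commute with the shift.
We prove \eqref{half} and \eqref{quarter} in Section~3, and \eqref{main} in Section~4. The examples are in Section~5.

\section{A decomposition lemma}
Let $U$ be multiplication by $z$ on $L^2(\T;\C^n)$, and write $X^{(k)}=U^kXU^{-k}$ for an operator $X$.
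For an integer $L\ge1$ we set $s_k=\sqrt{2/(L{+}1)}\,\sin\frac{\pi(k+1)}{L+1}$ if $0\le k<L$, and $s_k=0$ otherwise. Then
\[
\sum_k s_k^2=1,\qquad \sum_k(s_k-s_{k-1})^2=2-2\cos\frac{\pi}{L+1}\le\frac{\pi^2}{L^2}.
\]
We define the average $\mathcal A_LZ=\sum_ks_k^2Z^{(k)}$; in particular $\mathcal A_1Z=Z$.

\begin{lemma}\label{packets}
Let $X,Y,Z$ be positive operators of finite rank such that
\begin{align}\label{flow}
Z-UZU^*=X-Y,\qquad Z\le c\,(X+Y)\ \hbox{ for some finite }c,
\end{align}
and let $\nu(B)=\tr(\one_B(X+Y))$ for Borel sets $B\subset\T$. For each $L\ge1$, there are vectors $v_{ji}$ and points $\zeta_{ji}\in\T$
such that $\mathcal A_LZ=\sum_{j\ge0}\sum_iv_{ji}v_{ji}^*$ and, for all $j$ and $B$,
\begin{align}\label{layers}
\sum_i\|\one_Bv_{ji}\|^2\le CL\,8^j\nu(B),\qquad
\sum_i\|(U-\zeta_{ji})v_{ji}\|^2\le \frac{C}{L\,2^j}\,\nu(\T).
\end{align}
The constant $C$ does not depend on $c$.
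\end{lemma}

\begin{proof}
{\em Step 1: the layers.} For $\lambda\ge1$ and $k\in\Z$, let $N=L\lambda^2$, $p_k=(1+|k|/N)^{-2}$, and
\begin{align*}
&a_k=(\lambda+\one_{k<0})\,p_k,\qquad b_k=(\lambda+\one_{k\ge0})\,p_k,\\
&E=E_\lambda=\sum_{k}\big(a_kX^{(k)}+b_kY^{(k)}\big),\qquad S=Z+E.
\end{align*}
Since $\sum p_k\le3N$ and $U$ commutes with $\one_B$, we have $\tr(\one_BE)\le6L\lambda^3\nu(B)$.
A dot will denote $d/d\lambda$. With $x=|k|/N$,
\[
\dot a_k=p_k\Big(1+\frac{4x}{1+x}\big(1+\lambda^{-1}\one_{k<0}\big)\Big),
\]
and similarly for $\dot b_k$. Thus $0\le\dot E\le9E/\lambda$. Moreover $\log\dot a_k$ and $\log\dot b_k$ are Lipschitz
functions of $k/N$, with an absolute constant.

The operator $S$ is compact, so we explain the use of $S^{-1}$. The operators $E_\lambda$, $Z+E_\lambda$ and their
translates each lie between two positive multiples of $E_1$. By Douglas's lemma \cite{dou}, their square roots have a common range.
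For operators $f,g$ with values in this range, $f^*S^{-1}g$ means $(S^{-1/2}f)^*(S^{-1/2}g)$.
We have $S=E_1^{1/2}\widetilde SE_1^{1/2}$, where $\widetilde S$ is boundedly invertible on the closure of the range and is $C^1$ in $\lambda$.
Hence the usual algebraic and differentiation rules apply.

Consider the parallel sum \cite{ad}
\[
R_\lambda=Z-ZS^{-1}Z=E-ES^{-1}E=ZS^{-1}ES^{-1}Z+ES^{-1}ZS^{-1}E.
\]
These identities show that $0\le R_\lambda\le E$ and that
\begin{align}\label{hs}
\|ZS^{-1}E^{1/2}\|_2^2\le\tr E\le6L\lambda^3\nu(\T).
\end{align}
We have $\dot R_\lambda=ZS^{-1}\dot ES^{-1}Z\ge0$. Since $S\ge\lambda Z/c$, we also have $R_\lambda\to Z$ in trace norm as $\lambda\to\infty$. Therefore
\[
Z=\sum_{j\ge0}Z_j,\qquad Z_0=R_1,\quad Z_j=R_{2^j}-R_{2^{j-1}}\ \ (j\ge1),\qquad 0\le Z_j\le E_{2^j}.
\]
The first inequality in \eqref{layers} will thus hold for any decomposition $\mathcal A_LZ_j=\sum_iv_{ji}v_{ji}^*$.\smallskip

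{\em Step 2: comparison with translates.} We claim that, for each $j$, there are Hilbert--Schmidt operators $u_0,\dots,u_L$ on a common separable Hilbert space, with values in $L^2(\T;\C^n)$, such that
\begin{align}\label{close}
u_ru_r^*=Z_j^{(r)},\qquad\|u_r-u_0\|_2^2\le CL\,2^{-j}\nu(\T).
\end{align}
For $j=0$ we take $u_r=U^rZ_0^{1/2}$. For $j\ge1$, fix $0\le r\le L$, so that $r/N\le\lambda^{-2}$, and write $Z',E',S'$ for
$Z^{(r)},E^{(r)},S^{(r)}$. Note that $E\le8E'$. From \eqref{flow} we get $Z-Z'=\sum_{0\le k<r}(X-Y)^{(k)}$. Hence, with
$D=\sum_{0\le k<r}(X+Y)^{(k)}$,
\begin{align}\label{dz}
-D\le Z-Z'\le D,\qquad D\le4E'/\lambda,\qquad\tr D\le L\,\nu(\T).
\end{align}
The coefficients of $X^{(k)}$ and $Y^{(k)}$ in $S-S'$ are
\[
a_k-a_{k-r}+\one_{0\le k<r}\qquad\hbox{and}\qquad b_k-b_{k-r}-\one_{0\le k<r}.
\]
The jumps of $a$ and $b$ at the origin cancel the indicator functions. For instance, when $0\le k<r$ the first coefficient is
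$\lambda(p_k-p_{k-r})+(1-p_{k-r})$. The two coefficients therefore have moduli at most $Ca_kr/N$ and $Cb_kr/N$, and
\begin{align}\label{ds}
-C\lambda^{-2}E\le S-S'\le C\lambda^{-2}E.
\end{align}

Let $e$ be the row with entries $(\dot a_kX^{(k)})^{1/2}$ and $(\dot b_kY^{(k)})^{1/2}$, $k\in\Z$. Let $e'$ be the same row with
$\dot a_{k-r},\dot b_{k-r}$ in place of $\dot a_k,\dot b_k$. Then $ee^*=\dot E$ and $e'e'^*=\dot E^{(r)}$. Also $e-e'=e\Delta$, where $\Delta$ is
diagonal and $\|\Delta\|\le C\lambda^{-2}$. The operators $w=ZS^{-1}e$ and $w'=Z'S'^{-1}e'$ satisfy
$ww^*=\dot R_\lambda$, $w'w'^*=\dot R_\lambda^{(r)}$, and
\[
w-w'=(Z-Z')S'^{-1}e'+ZS^{-1}(S'-S)S'^{-1}e'+w\Delta .
\]
Recall that an inequality $-Q\le H\le Q$ allows us to write $H=Q^{1/2}KQ^{1/2}$ with $\|K\|\le1$.
We apply this to \eqref{dz} and \eqref{ds}, and use \eqref{hs} and $\|S'^{-1/2}e'\|\le3\lambda^{-1/2}$.
The three terms then have Hilbert--Schmidt norms at most $C(L\nu(\T))^{1/2}$ times, respectively,
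\[
\lambda^{-1/2}\lambda^{-1/2},\qquad\lambda^{3/2}\lambda^{-2}\lambda^{-1/2},\qquad\lambda^{3/2}\lambda^{-1/2}\lambda^{-2}.
\]
So $\|w-w'\|_2^2\le CL\lambda^{-2}\nu(\T)$. We obtain \eqref{close} by setting
$u_rg=\int_{2^{j-1}}^{2^j}w'(\lambda)g(\lambda)\,d\lambda$ for square integrable vector functions $g$.\smallskip

{\em Step 3: averaging.} Consider the rows $v=(s_ku_k)_{0\le k\le L}$ and $v'=(s_{k-1}u_k)_{0\le k\le L}$. They satisfy
$vv^*=\mathcal A_LZ_j$ and $v'v'^*=Uvv^*U^*$. Let $O$ be the plane rotation of $\R^{L+1}$ that takes the row $(s_k)$ to the row $(s_{k-1})$;
then $\|O-I\|\le\pi/L$. The difference $vO-v'$ does not change if every $u_k$ is replaced by $u_k-u_0$. Hence
\[
\|vO-v'\|_2\le\frac{2\pi}L\max_k\|u_k-u_0\|_2 .
\]
Extend $v$ and $v'$ by zero, and $O$ by the identity, on an additional copy of $\ell^2$. Now $v'$ and $Uv$ differ by a unitary factor on the right.
So there is a unitary $V$ with $\|Uv-vV\|_2^2\le CL^{-1}2^{-j}\nu(\T)$. After a small perturbation in norm, we may assume that $V$ has finite spectrum.
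We take for $v_{ji}$ the images under $v$ of an orthonormal basis of eigenvectors of $V$, and for $\zeta_{ji}$ the corresponding eigenvalues.
\end{proof}

Comparing positive operators through the distance between their factors, as in \eqref{close}, is an idea of Bures \cite{bur}.

\section{Estimate in a smooth domain}
In this section, $\Omega$ is a bounded convex domain with a $C^3$ boundary, and $A$ is an $n\times n$ matrix with $W(A)\subset\overline\Omega$.
Eigenvalues on $\partial\Omega$ belong to a normal direct summand of $A$, whose bounds equal $1$. We may therefore assume that the spectrum lies in $\Omega$.

Let $\varphi$ map $\Omega$ conformally onto $\D$, let $\sigma=\varphi^{-1}$, and let $T=\varphi(A)$. Then
$\psi_\Omega(A)=\psi_\D(T)$ and $\psi_{cb,\Omega}(A)=\psi_{cb,\D}(T)\le3$, and these bounds also apply to bounded holomorphic functions.
By the Kellogg--Warschawski theorem \cite[Chapter~3]{pom}, $\sigma$ is $C^2$ on $\overline\D$ and $\sigma'$ does not vanish there. We set
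\[
H(z)=1+\frac{z\sigma''(z)}{\sigma'(z)},\qquad\Lambda(\zeta)=\max_{0\le r\le1}|H(r\zeta)|\ge1,\qquad\kappa=\max_\T\Lambda .
\]
Convexity gives $\re H>0$ in $\D$. For $\Omega=\D$ and $\varphi(z)=z$ we have $\kappa=1$.
The next two lemmas bound the quadratic form
\[
q(x)=\|Tx\|^2-\|x\|^2 .
\]

\begin{lemma}\label{mob}
Let $T$ be any matrix with spectrum in $\D$, and suppose that $\|b(T)\|^2\le1+\delta$ for all automorphisms $b$ of $\D$, where $\delta\ge0$.
Then, for $\zeta\in\T$ and $0<d\le1$,
\[
q(x)\le2\delta\,\big(d\,\|x\|^2+d^{-1}\|(T-\zeta)x\|^2\big).
\]
\end{lemma}
\begin{proof}
For $a\in\D$ we have $(1-|a|^2)q(x)=\|(T-a)x\|^2-\|(I-\bar aT)x\|^2\le\delta\|(I-\bar aT)x\|^2$.
Take $a=(1-d)\zeta$. Then $1-|a|^2\ge d$ and $I-\bar aT=dI+(1-d)(I-\bar\zeta T)$.
\end{proof}

\begin{lemma}\label{curv}
For $T=\varphi(A)$ and $\zeta\in\T$, we have $q(x)\le C\Lambda(\zeta)\,\|(T-\zeta)x\|^2$.
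\end{lemma}
\begin{proof}
By a rotation we may take $\zeta=1$, and we write $\Lambda=\Lambda(1)$. Put
\[
k(z)=\frac{2\sigma'(1)}{\sigma(1)-\sigma(z)}-\frac{1+z}{1-z}=1+\frac{2\sigma'(1)}{\sigma(1)-\sigma(z)}-\frac{2}{1-z}.
\]
Since $\sigma'(1)$ is an outward normal at $\sigma(1)$, we have $\re\big(\sigma'(1)(\sigma(1)-A)^{-1}\big)\ge0$; this is the usual positivity of the double layer kernel.
Testing on $y=(I-T)x$ gives $q(x)\le\re\langle k(T)y,y\rangle\le3\sup_\D|k|\,\|y\|^2$. It remains to prove that $|k|\le C\Lambda$.

Suppose first that $d=|1-z|\le c_0/\Lambda$, where $c_0\le\frac14$ is a small absolute constant. We join $1$ to $z$ by two segments through $r=1-d$.
On $[r,1]$ we have $|\sigma''/\sigma'|\le C\Lambda$. For $w=r+t(z-r)$ with $0\le t<1$, we have $1-|w|\ge(1-t)d$ and $|1-rw|\le4d$.
Since $\re H>0$, the Schwarz--Pick lemma gives
\[
|H(w)|\le4\,|H(r)|\,\frac{|1-rw|^2}{(1-r^2)(1-|w|^2)}\le\frac{C\Lambda}{1-t}.
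\]
Thus $|\log(\sigma'(w)/\sigma'(1))|\le C\Lambda d\,\log\frac e{1-t}$. If $c_0$ is small enough, then
\[
\Big|\frac{\sigma'(w)}{\sigma'(1)}-1\Big|\le C\Lambda d\,(1-t)^{-1/2}\log\frac e{1-t}.
\]
Integrating along the two segments, and decreasing $c_0$ if necessary, we find
\[
|\sigma(z)-\sigma(1)-\sigma'(1)(z-1)|\le C\Lambda d^2|\sigma'(1)|\le\tfrac12\,d\,|\sigma'(1)|.
\]
This gives $|k(z)|\le C\Lambda$.

Suppose now that $|1-z|>c_0/\Lambda$. By convexity, the segment $(\sigma(1),\sigma(z)]$ lies in $\Omega$, so it contains a point $\sigma(z')$
with $|1-z'|=c_0/\Lambda$. The first case gives $|\sigma(z)-\sigma(1)|\ge|\sigma(z')-\sigma(1)|\ge c_0|\sigma'(1)|/(2\Lambda)$.
Each term of $k(z)$ is therefore bounded by $C\Lambda$.
\end{proof}

We now express the complete bound in the language of Section~2. Let $H^2$ be the Hardy subspace of $L^2(\T;\C^n)$.
By \eqref{paulsen}, $T=ST_0S^{-1}$ with $\|T_0\|\le1$, $\|S\|\le1$ and $\|S^{-1}\|\le3$. The map
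$v\mapsto\sum_{k\ge0}T_0^k(I-T_0T_0^*)^{1/2}\hat v(k)$ is a coisometry from $H^2$ onto $\C^n$. Composing it with $S$, we obtain
a contraction $J:H^2\to\C^n$ which has a right inverse of norm at most $3$, and which satisfies $J(gv)=g(T)Jv$ for $g\in H^\infty$.

For a positive trace class operator $Z=\sum_iv_iv_i^*$ with range in $H^2$, we define
\[
\Gamma(Z)=\tr\big(J(UZU^*-Z)J^*\big)=\sum_iq(Jv_i).
\]
If $Z$ has its range in $H^2$, then so does $\mathcal A_LZ$, and the vectors $v_{ji}$ of Lemma~\ref{packets} belong to $H^2$.

\begin{lemma}\label{lift}
If $0<\gamma<\psi_{cb,\D}(T)$, there are positive finite rank operators $X,Y,Z$, with ranges in $H^2$, that satisfy \eqref{flow},
$\tr(X+Y)\le20$ and $\Gamma(Z)\ge\gamma^2-1$.
\end{lemma}
\begin{proof}
Choose a matrix polynomial $F$ with $\|F\|<1$ on $\overline\D$, and a unit vector $x=(x_i)$, $x_i\in\C^n$, with $\|F(T)x\|\ge\gamma$.
By the matrix Fej\'er--Riesz theorem, we can append rows to $F$ so that $F^*F=I$ on $\T$. This does not decrease $\|F(T)x\|$.
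With $F_k(z)=\sum_{i\ge k}\hat F(i)z^{i-k}$, we then have
\[
I-F(w)^*F(z)=(1-\bar wz)\sum_{k\ge1}F_k(w)^*F_k(z).
\]
Choose $\xi=(\xi_i)$ with $J\xi_i=x_i$ and $\sum\|\xi_i\|^2\le9$. Let $X$, $Y$ and $Z$ be the sums of the operators $vv^*$, where $v$ runs respectively through the components of
$\xi$, of $F\xi$, and of all the $F_k\xi$, $k\ge1$. The identity above gives $Z-UZU^*=X-Y$.
Moreover $\tr Y=\tr X\le9$ and $\Gamma(Z)=\|F(T)x\|^2-1$. Adding the same small positive multiple of $Z$ to $X$ and to $Y$ gives the second condition in \eqref{flow}.
\end{proof}

\begin{theorem}\label{smooth}
Let $\Omega$ be a bounded convex domain with a $C^3$ boundary, let $\varphi$ and $\kappa$ be as above, and let $A$ be a matrix with $W(A)\subset\overline\Omega$. Let $\eps>0$.

\noindent{\rm a)} If $\|b(\varphi(A))\|\le1+\eps$ for all automorphisms $b$ of $\D$, in particular if $\psi_\Omega(A)\le1+\eps$, then
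$\psi_{cb,\Omega}(A)\le1+C\kappa^{1/2}\eps^{1/2}$.

\noindent{\rm b)} If $\|\varphi(A)\|\le1+\eps$, then $\psi_{cb,\Omega}(A)\le1+C\kappa^{3/4}\eps^{1/4}$.
\end{theorem}
\begin{proof}
We may assume $\eps\le1$. We apply Lemma~\ref{packets}, with $L=1$, to the operators of Lemma~\ref{lift}. This gives
$\gamma^2-1\le\sum_{j\ge0}\Gamma_j$, where $\Gamma_j=\sum_iq(Jv_{ji})$. By Lemma~\ref{curv} and \eqref{layers}, $\Gamma_j\le C\kappa2^{-j}$.
In case a), Lemma~\ref{mob} with $d=4^{-j}$ gives $\Gamma_j\le C\eps2^j$. In case b), we have $q(x)\le3\eps\|x\|^2$, whence $\Gamma_j\le C\eps8^j$.
Finally,
\[
\sum_{j\ge0}\min(\eps2^j,\kappa2^{-j})\le C\kappa^{1/2}\eps^{1/2},\qquad
\sum_{j\ge0}\min(\eps8^j,\kappa2^{-j})\le C\kappa^{3/4}\eps^{1/4},
\]
and we let $\gamma$ tend to $\psi_{cb,\D}(T)$.
\end{proof}

\section{The general case}
The constant $\kappa$ is unbounded over smooth convex domains, because of corners and long thin shapes.
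To remove it, we localize with scalar functions to sets on which $\Lambda$ has a controlled size. We then choose $L$ in Lemma~\ref{packets} according to this size.

\begin{theorem}\label{general}
There is an absolute constant $C$ such that, for every square matrix $A$ and $0<\eps\le\frac12$, the inequality $\psi(A)\le1+\eps$ implies
$\psi_{cb}(A)\le1+C/\log(1/\eps)$.
\end{theorem}
\begin{proof}
As $\Omega$ ranges over the smooth bounded convex neighborhoods of $W(A)$, we have $\psi_{cb}(A)=\sup_\Omega\psi_{cb,\Omega}(A)$ and
$\psi_\Omega(A)\le\psi(A)$. So we work in the setting of Section~3 with $\psi_\D(T)\le1+\eps$, and we take $\gamma,X,Y,Z$ from Lemma~\ref{lift}.
Put $\ell=\frac1{60}\log_2(1/\eps)$. We have to prove that $\gamma^2-1\le C/\ell$. Since $\gamma\le3$, we may assume that $\ell$ exceeds a large absolute constant.\smallskip

{\em Step 1: a majorant for $\Lambda$.} Since $\re H>0$ and $H(0)=1$, the weak type maximal inequalities for Poisson and conjugate Poisson integrals
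\cite[Chapters~I and III]{gar} give
\begin{align}\label{weak}
|\{\Lambda>a\}|\le C/a,\qquad a>0.
\end{align}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator, and let $\omega=(\mathcal M\sqrt\Lambda\,)^2\ge\Lambda$. As $\mathcal M$ is bounded on weak $L^2$,
the function $\omega$ also satisfies \eqref{weak}. By the theorem of Coifman and Rochberg \cite{cr}, the logarithm of a maximal function has BMO norm at most an absolute constant.
By the Fefferman--Stein decomposition \cite[Chapter~VI]{gar}, it follows that $\log\omega=c+f_1+\widetilde{f_2}$, where $c\in\R$, the tilde denotes harmonic conjugation, and
$f_1,f_2$ are real functions bounded by $C$. Hence there is a holomorphic function $\Phi$ on $\D$, with $|\im\Phi|\le C$, such that the boundary values $\beta$ of $\re\Phi$ satisfy
\begin{align}\label{maj}
\Lambda\le Ce^{\beta}\ \hbox{ a.e.},\qquad|\{\beta>t\}|\le Ce^{-t}\ \hbox{ for }t\in\R.
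\end{align}

{\em Step 2: localization.} Let $\chi(w)=c_\ell\int_{-\ell}^\ell e^{-(w-u)^2}(1-|u|/\ell)\,du$, where $c_\ell>0$ is chosen so that $\int_\R\chi^2=1$.
Thus $c_\ell$ is comparable to $\ell^{-1/2}$. For $t\in\R$ we set
\[
\chi_t=\chi(\Phi-t)\in H^\infty,\qquad L_t=\lceil e^{t-3\ell}\rceil .
\]
On the strip that contains the values of $\Phi$, we have $|\chi(w)|\le C\ell^{-1/2}\exp(-(|\re w|-\ell)_+^2)$. Therefore, for almost all $z\in\T$ and all $R\ge0$,
\begin{align}\label{tails}
\int_\R|\chi_t(z)|^2dt\le C,\qquad\int_{|t-\beta(z)|\ge\ell+R}|\chi_t(z)|^2dt\le Ce^{-2R^2}.
\end{align}
Let $s_{t,k}$ be the weights $s_k$ for $L=L_t$. We claim that, for $v\in H^2$ and $x=Jv$,
\begin{align}\label{iso}
\Big|\int_\R\sum_ks_{t,k}^2\,\|T^k\chi_t(T)x\|^2dt-\|x\|^2\Big|\le\frac C\ell\,\|v\|^2 .
\end{align}

By Plancherel's theorem,
\[
\int_\R\|\chi_t(T)x\|^2dt=\frac1{2\pi}\int_\R|\hat\chi(\tau)|^2\,\|e^{i\tau\Phi(T)}x\|^2d\tau .
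\]
Here $|\hat\chi(\tau)|^2\le C\ell\min(1,(\ell\tau)^{-4})e^{-\tau^2/2}$. The hypothesis gives $\|e^{\pm i\tau\Phi(T)}\|\le(1+\eps)e^{C|\tau|}$.
Since $\eps\le C/\ell$, we deduce
\begin{align}\label{iso0}
\Big|\int_\R\|\chi_t(T)x\|^2dt-\|x\|^2\Big|\le\frac C\ell\,\|x\|^2 .
\end{align}
Together with $\|T^k\|\le1+\eps$, this gives the upper bound for the integral in \eqref{iso}.

For the lower bound, we invert $z^k$ approximately on the set $B_t=\{\beta>t-2\ell\}$. Let $0\le k<L_t$, so that $k\le e^{t-3\ell}$.
Let $\Theta$ be the Herglotz integral of $\ell\,\one_{B_t}$, and let $g=\Theta/(1+\Theta)$. Then $|1-g|\le1$ in $\D$, and $|1-g|\le1/\ell$ almost everywhere on $B_t$.
Since $|g|^2\le\re g$, we have $\|g\|_{L^2}^2\le g(0)\le\ell|B_t|$. Write $g=p+z^kf$, where $p$ consists of the Taylor terms of degree less than $k$. By \eqref{maj},
\[
\|p\|_\infty^2\le k\,\ell\,|B_t|\le C\ell e^{-\ell}\le C/\ell^2 .
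\]
So $\|f\|_\infty\le1+C/\ell$, and $|1-z^kf|\le C/\ell+\one_{\T\setminus B_t}$ almost everywhere on $\T$. From
$\chi_t(T)x=f(T)T^k\chi_t(T)x+J\big((1-z^kf)\chi_tv\big)$ we obtain
\[
\|\chi_t(T)x\|\le\Big(1+\frac C\ell\Big)\|T^k\chi_t(T)x\|+\frac C\ell\,\|\chi_tv\|+\|\one_{\T\setminus B_t}\chi_tv\| .
\]
We take $L^2$ norms in $(t,k)$ with the weights $s_{t,k}^2$. By \eqref{tails}, the last two terms contribute at most $C\|v\|/\ell$.
With \eqref{iso0}, this proves \eqref{iso}.

Let $Z_t=\chi_tZ\chi_t^*$, and define $X_t$ and $Y_t$ in the same way. These operators satisfy \eqref{flow}. The associated measure is
$d\nu_t=|\chi_t|^2d\nu$, where $\nu$ is absolutely continuous and $\nu(\T)\le20$. We have
\[
\Gamma(\mathcal A_{L_t}Z_t)=\tr\big(J\,\mathcal A_{L_t}(Y_t-X_t)\,J^*\big).
\]
We write $X$ and $Y$ as sums of operators $vv^*$ and apply \eqref{iso} to each $v$. This yields
\begin{align}\label{red}
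\gamma^2-1\le\Gamma(Z)\le\int_\R\Gamma(\mathcal A_{L_t}Z_t)\,dt+\frac C\ell .
\end{align}

{\em Step 3: summation of the layers.} For each $t$, we apply Lemma~\ref{packets} to $X_t,Y_t,Z_t$ with $L=L_t$.
Then $\Gamma(\mathcal A_{L_t}Z_t)=\sum_j\Gamma_{t,j}$, where $\Gamma_{t,j}=\sum_iq(Jv_{ji})$.
Lemma~\ref{mob} with $d=4^{-j}/L_t$ gives
\begin{align}\label{low}
\Gamma_{t,j}\le C\eps\,2^j\nu_t(\T).
\end{align}

For $j\ge30\ell$ we use instead the closed set $G_{t,j}=\{\Lambda\le2^{j/2}L_t\}$. By \eqref{weak}, it is not empty, and every point of $\T$ is within distance $C/L_t$ of it.
Let $\zeta'_{ji}$ be a point of $G_{t,j}$ nearest to $\zeta_{ji}$. For $z\in\T$,
\[
|z-\zeta'_{ji}|\le2|z-\zeta_{ji}|+{\rm dist}(z,G_{t,j})\le2|z-\zeta_{ji}|+CL_t^{-1}\one_{\T\setminus G_{t,j}}(z).
\]
We apply Lemma~\ref{curv} at $\zeta'_{ji}$ and then use \eqref{layers}. The powers of $L_t$ cancel, and we get
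\begin{align}\label{high}
\Gamma_{t,j}\le C\,2^{j/2}L_t\sum_i\|(U-\zeta'_{ji})v_{ji}\|^2\le C\,2^{-j/2}\nu_t(\T)+C\,16^j\nu_t(\T\setminus G_{t,j}).
\end{align}
By \eqref{maj}, almost every $z\notin G_{t,j}$ satisfies $\beta(z)-t\ge j/3-3\ell-C\ge\ell+j/6$. Hence \eqref{tails} gives
\[
\int_\R\nu_t(\T)\,dt\le C,\qquad\int_\R\nu_t(\T\setminus G_{t,j})\,dt\le Ce^{-j^2/18}.
\]
Substituting \eqref{low} and \eqref{high} in \eqref{red}, and using $\eps\,2^{30\ell}=2^{-30\ell}$, we conclude that
\[
\gamma^2-1\le\frac C\ell+C\eps\,2^{30\ell}+C\sum_{j\ge30\ell}\big(2^{-j/2}+16^je^{-j^2/18}\big)\le\frac C\ell .
\]
\end{proof}

\section{Weighted shifts with matrix weights}
A block weighted shift is a matrix $M$ on an orthogonal sum of spaces $\mathcal H_k$, $k\in\Z/d\Z$, such that $M\mathcal H_k\subset\mathcal H_{k+1}$.
Parts a) and b) below show that the exponents in \eqref{half} and \eqref{quarter} cannot be increased. Part c) concerns the opposite end of the range of $\psi_{cb}$.

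\begin{theorem}\label{examples}
For each integer $K\ge2$, each of the following is satisfied by some block weighted shift $M$ with $W(M)=\overline\D$.

\noindent{\rm a)} $\psi(M)^2\le1+4/K^2$ and $\psi_{cb}(M)^2\ge1+1/(12K)$.

\noindent{\rm b)} $\|M\|\le1+1/(12K^2)$ and $\psi(M)^2\ge1+c\,K^{-1/2}$, with an absolute constant $c>0$.

\noindent{\rm c)} $\psi(M)\le\sqrt2+4K^{-1/2}$ and $\psi_{cb}(M)=2$.
\end{theorem}
\begin{proof}
It suffices to obtain $W(M)\subset\overline\D$, with the stated bounds for $\psi_\D$ and $\psi_{cb,\D}$. Indeed, the nilpotent Jordan block of size $N$, divided by
$\cos\frac\pi{N+1}$, has numerical range $\overline\D$. Its complete bound is at most $(\cos\frac\pi{N+1})^{1-N}$, which tends to $1$. We can add it as a direct summand, with $N$ large.

We also note a consequence of \eqref{paulsen}. With $\gamma=\psi_{cb,\D}(M)$, there is $P$ such that $I\le P\le\gamma^2I$ and $M^*PM\le P$. Hence
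\begin{align}\label{dual}
\tr\big(P(MZM^*-Z)\big)\le0\quad\hbox{for all }Z\ge0.
\end{align}

a) Let $\eta=1/K$ and $\alpha=(1-\eta^2/2)^{1/2}$, and let $m>16K^4$ be a prime. For each $r=1,\dots,K$, the vectors
$m^{-1/2}(e^{2\pi i(rl^2+bl)/m})_{l\in\Z/m\Z}$, $1\le b\le m$, form an orthonormal basis of $\C^m$. These are the classical mutually unbiased bases:
by Gauss's sum, vectors from different bases have inner products of modulus $m^{-1/2}$.
We list them, one basis after the other, as $\theta_1,\dots,\theta_{Km}$.

Let $N=2^{Km}+2$, and let $R$ be the forward shift on $(\C^m)^{N+1}$ whose weight from level $k$ to level $k+1$, $0\le k<N$, is
$I-(1-\alpha)\theta_a\theta_a^*$ if $k=2^a$ with $1\le a\le Km$, and $I$ otherwise. We define
\[
M=\begin{pmatrix}R&0\\ \eta\Pi&0\end{pmatrix},\qquad\Pi x=(\theta_a^*x_{2^a})_{1\le a\le Km}.
\]
This is a block weighted shift if the $a$-th additional coordinate is placed at level $2^a+1$. Since $R^*R+\frac12\eta^2\Pi^*\Pi\le I$, a vector $v=(x,\xi)$ satisfies
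\[
|\langle Mv,v\rangle|\le\|x\|(\|x\|^2+2\|\xi\|^2)^{1/2}\le\|v\|^2 .
\]

Let $Z$ be the orthogonal projection onto the copies of $\C^m$ at levels $0,\dots,N-1$. The nonzero blocks of $MZM^*-Z$ are $-I_m$, $I_m$, and $Km$ blocks unitarily equivalent to
$\left(\begin{smallmatrix}-\eta^2/2&\alpha\eta\\ \alpha\eta&\eta^2\end{smallmatrix}\right)$. So its trace is $m\eta/2$, and its trace norm is at most $6m$.
By \eqref{dual}, $m\eta/2\le6m\|P-I\|$, whence $\gamma^2-1\ge\eta/12$.

Now let $f=f(0)+zg$ be a polynomial bounded by $1$ in $\D$, and put $s=1-|f(0)|^2$. Then $\|g\|_{L^2}^2\le s$ and $|g|\le2$.
Let $R_0$ be the unweighted shift. We have $R=QR_0Q^{-1}$, where $Q$ is block diagonal and contains the partial products of the weights.
The weights from one full basis have product $\alpha I$. Thus $\alpha^KI\le Q\le I$, and $\Pi Q$ is obtained from $\Pi$ by multiplying each row by a number in $(0,1]$.
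Since $\alpha^{-2K}\le2$, we get
\[
\|\Pi g(R)\|^2\le2\|\Pi g(R_0)\|^2\le2\sup_{\|c\|=1}\int_\T|g|^2\,\Big\|\sum_ac_az^{2^a}\theta_a\Big\|^2\,\frac{|dz|}{2\pi}.
\]
The differences $2^a-2^b$, $a\ne b$, are distinct. So the last squared norm equals $1$ plus a function of $L^2$ norm at most $m^{-1/2}$.
Therefore $\|\Pi g(R)\|^2\le2(s+4m^{-1/2})\le2(s+\eta^2)$. By the von Neumann and Cauchy--Schwarz inequalities,
\begin{align*}
\|f(M)v\|^2&=\|f(R)x\|^2+\|\eta\Pi g(R)x+f(0)\xi\|^2\\
&\le\|x\|^2+(1+\eta^2)(2\eta^2\|x\|^2+\|\xi\|^2)\le(1+4\eta^2)\|v\|^2 .
\end{align*}

b) On $\C^{K+1}$, with basis $e_0,\dots,e_K$, let
\[
M_0e_k=e_{k+1}\ \ (k<K{-}1),\qquad M_0e_{K-1}=\sqrt{1-1/K}\,e_0+K^{-1/2}e_K,\qquad M_0e_K=0.
\]
This is a cyclic block shift, with $e_0$ and $e_K$ in the same block. Its entries are nonnegative, so its numerical radius is the maximum of $\langle M_0v,v\rangle$ over real unit vectors.
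For such a vector,
\begin{align*}
2-2\langle M_0v,v\rangle&=\|v-M_0v\|^2+v_K^2\\
&\ge\sum_{k=1}^{K-1}(v_k-v_{k-1})^2+\frac{v_{K-1}^2}{3K}+\frac{v_K^2}2\ge\frac1{6K^2}.
\end{align*}
Here we used $(a-b)^2+b^2/2\ge a^2/3$, and $v_i^2\le2v_{K-1}^2+2K\sum_{k=1}^{K-1}(v_k-v_{k-1})^2$ for $i<K$.
Hence $M=(1+\frac1{12K^2})M_0$ has its numerical range in $\D$. We have $\|M^Ke_0\|^2-1\ge1/(6K)$ and $\|(M^K-I)e_0\|^2\le C/K$.
Lemma~\ref{mob}, applied to $M^K$ with $\zeta=1$ and $d=K^{-1/2}$, gives $\psi_\D(M)^2-1\ge cK^{-1/2}$.\smallskip

c) Take $K$ incoming chains of basis vectors, the $a$-th occupying the levels $-a,\dots,0$. Take also $K$ outgoing chains, the $b$-th occupying the levels $1,\dots,Kb$.
Let $M_0$ shift forward along the chains, and let it map level $0$ to level $1$ by the unitary Fourier matrix $\mathcal F$.
Let $\Pi_1$ project onto the first vectors of the incoming chains, $\Pi_3$ onto the last vectors of the outgoing chains, and let $\Pi_2=I-\Pi_1-\Pi_3$.
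As for Crabb's matrix, we set $M=SM_0S^{-1}$ with $S=2^{-1/2}\Pi_1+\Pi_2+2^{1/2}\Pi_3$. Then $\gamma\le2$ and, with $v_i=\Pi_iv$,
\[
|\langle Mv,v\rangle|=|\langle M_0(\sqrt2v_1+v_2),\,v_2+\sqrt2v_3\rangle|\le\|v\|^2 .
\]
For $Z=\frac12\Pi_1+\Pi_2$ we have $MZM^*-Z=2\Pi_3-\frac12\Pi_1$. So \eqref{dual} gives $\gamma=2$.

Let $|f|\le1$ in $\D$. The corner $B_0=\Pi_3f(M_0)\Pi_1$ has entries $\hat f(a+Kb)\mathcal F_{ba}$, and the integers $a+Kb$ are distinct. Hence $\|B_0\|_2\le K^{-1/2}$.
The matrix $B=f(M_0)-B_0$ has nonzero blocks $\Pi_iB\Pi_j$ only for $i-j\in\{0,1\}$. Conjugation by $S$ multiplies these blocks by $\sqrt2\cos((i{-}j{-}1)\pi/4)$.
Writing the cosine as the mean of two exponentials, we get $\|SBS^{-1}\|\le\sqrt2\,\|B\|$. Thus
$\|f(M)\|\le\sqrt2(1+K^{-1/2})+2K^{-1/2}$.
\end{proof}

\noindent{\bf Remark\,1.} If we also use the bound $\psi_{cb}(A)\le2$ of \cite{oai}, we obtain
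\[
\sqrt2\le\sup_A\frac{\psi_{cb}(A)}{\psi(A)}<2,
\]
where the supremum is over matrices of all sizes. The lower bound is part c). For the upper bound, Theorem~\ref{general} provides $\eps_0>0$ such that
$\psi_{cb}(A)\le3/2$ whenever $\psi(A)\le1+\eps_0$. For all other matrices the ratio is at most $2/(1+\eps_0)$.

\section{Some comments}
The proof shows why the mechanism of \cite{pis} cannot operate on the numerical range. In Pisier's example, many scales each make a small contribution to the complete bound, and these contributions accumulate.
Here they are controlled by two separate facts.\medskip

a) The scalar hypothesis bounds the contribution of the $j$-th layer by $C\eps2^j$. This uses only automorphisms of the disk, and it is useful for about $\log(1/\eps)$ layers.\medskip

b) The supporting half-planes of $W(A)$ give a bound on $q(x)$ that is {\em quadratic} in $\|(T-\zeta)x\|$. This makes the contributions of all the remaining layers summable.\medskip

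The exponents in Theorem~\ref{smooth} are optimal, but we do not claim that the logarithmic rate in Theorem~\ref{general} is.
It comes from the localization, during which the majorant of $\Lambda$ is allowed to vary by a factor $e^{C\ell}$.
We do not know whether $\psi_{cb}(A)-1\le C(\psi(A)-1)^{1/2}$ holds for all matrices with an absolute constant, nor whether the supremum in Remark~1 equals $\sqrt2$.

\end{document}
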